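# Learning Hidden Vertex Covers of Known and Unknown Size: Optimal Exponents for Every Constant Number of Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a graph with $n$ known vertices and unknown edges. An edge group test reveals whether a chosen vertex set, called a pool, contains an edge. Damaschke and Sheikh Muhammad learned all minimal vertex covers of size at most $k$ with $O(k^3\log n)$ pools in 1 stage of parallel tests. They asked how the best exponent depends on the number of stages and the type of strategy, and they left open the case that no size bound is given. We determine the exponent in both settings for every constant number of stages, ignoring factors polylogarithmic in $n$.

Our main result concerns finding a minimum vertex cover of unknown size $\tau$. For randomized strategies that are always correct and always stop after 3 stages, the optimal exponent of $\tau$ in the expected number of pools is $\sqrt6$. With 2 stages no finite exponent is possible, and with 4 stages the exponent is 2. If the strategy may fail with small probability, the exponent is 4 for 2 stages and 2 for 3 stages. When $k$ is given, exponent 3 is necessary only for always correct 1-stage strategies: $O(k^2\log n)$ pools suffice in 1 randomized stage with verified output, or in 2 deterministic stages, and this is optimal for $2\le k\le n^{1-\epsilon}$.

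**Keywords:** edge group testing, competitive group testing, vertex cover, adaptivity, randomization.

**AMS subject classification:** 68Q17, 68Q32, 68W20.

## 1 Background

Let $G$ be a simple graph on a known set $V$ of $n$ vertices, whose edges are hidden from a searcher. She may submit any *pool* $Q\subseteq V$ to an *edge group test*, also known as an edge-detecting or independent set query. The pool is *positive* if it contains both ends of some edge, and *negative* otherwise. Tests are grouped into *stages*, and the pools of a stage may depend only on answers from earlier stages. A *vertex cover*, or simply a cover, is a vertex set that meets every edge. We write $\tau=\tau(G)$ for the minimum size of a cover. The base of $\log$ is 2.

Damaschke and Sheikh Muhammad [6] introduced the problem of learning small covers from such tests, motivated by protein interaction networks. For a given $k$, their deterministic 1-stage strategy finds all minimal covers of size at most $k$ with $O(k^3\log n)$ pools, whereas their lower bound is $\Omega(k\log(n/k))$. They asked for the best exponent of $k$, for each number of stages and each type of strategy.

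They also considered a searcher who wants a minimum cover and has no bound on its size. In ordinary group testing, one randomized stage estimates the number of defectives within a constant factor, and [6] suggests that a similar method should estimate $\tau$. We will see that polylogarithmically many pools cannot even separate $\tau=w$ from $\tau=w^{2-\epsilon}$. This obstacle is the source of our exponents 4 and $\sqrt6$.

The closest later results that we know of use stronger queries. Bishnu et al. [3] consider queries that detect edges *between* two disjoint sets. Without a limit on adaptivity, they show that about $k^2$ queries, up to logarithmic factors, are necessary and sufficient to find one cover of size $k$. Chitnis et al. [5] obtain a vertex cover kernel from about $k^2$ nonadaptive samples, where a sample returns an actual edge.

For edge group tests, Angluin and Chen [2] and Abasi and Bshouty [1] study how many stages are needed to learn an entire graph, with a known or unknown number of edges. Their bounds grow with the number of edges, which can be $n-1$ even if $\tau=1$. However, we borrow two of their ideas: searching for the density at which random pools become negative, and treating vertices of high and low degree separately.

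## 2 Types of Strategies and our Results

We use the classification from [6]. The number of stages is always a guaranteed bound. The output of a strategy can satisfy one of three conditions, each required on every graph:

**PC:** The output is correct with probability at least $2/3$.

**PCV:** The output is never wrong, but the strategy may declare failure with probability at most $1/3$.

**C:** The strategy always returns a correct output.

A bound on the number of pools holds either in expectation (**EQ**) or in every run (**GQ**). Deterministic strategies are of type GQ-C. We do not charge for computation.

In the *bounded problem* the searcher is given $k\geq1$ and must list all minimal covers of size at most $k$. The list may be empty. In the *competitive problem* she is given only $V$ and must return a minimum cover. Our competitive strategies actually return all minimum covers.

A competitive strategy *has exponent $c$* if, for some constant $a$, it uses $O((\tau+1)^c\log^a n)$ pools for all $n$ and all graphs. For the bounded problem we put $k$ in place of $\tau+1$. The table gives the smallest exponent for every constant number of stages, where $\infty$ means that no exponent is possible.

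| problem | type | 1 stage | 2 stages | 3 stages | 4 or more |
|---|---|---|---|---|---|
| bounded | PC or PCV, with EQ or GQ | 2 | 2 | 2 | 2 |
| bounded | C, with EQ or GQ | 3 | 2 | 2 | 2 |
| competitive | EQ-PC or EQ-PCV | $\infty$ | 4 | 2 | 2 |
| competitive | EQ-C | $\infty$ | $\infty$ | $\sqrt6$ | 2 |
| competitive | any GQ type | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

The upper bound 3 is Theorem 18 of [6], and the lower bound 2 is essentially known from [3]. We prove the following.

- In Section 3 we give the lower bounds. The bounds 4 and $\sqrt6$ come from one family of random graphs, in which $\tau$ is a fixed power of $n$. For the bounded problem we raise the general lower bound from $\Omega(k\log(n/k))$ to $\Omega(k^2\log(n/k))$, for $2\le k\le n/2$.
- In Section 4 we solve the bounded problem with $O(k^2\log n)$ pools, by a 1-stage GQ-PCV strategy and by a deterministic 2-stage strategy.
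- In Section 5 we attain each finite competitive exponent $c$ in the table, with $O(\tau^c\log n+\log^2n)$ pools in expectation.
- In Section 6 we treat guaranteed pool numbers. For fixed $c>2$, deterministic competitive strategies with exponent $c$ need $(1+o(1))\log\log n/\log(c/2)$ stages in the worst case, and this is attained.

## 3 Lower Bounds

We first describe what the searcher knows after some tests. The auxiliary graph is taken from [6].

**Definition 1** *A pair of vertices is* excluded *if it lies in a negative pool. The* auxiliary graph *$H$ consists of all pairs that are not excluded. An edge of $H$ is* confirmed *if it is the only edge of $H$ in some positive pool, and* open *otherwise.*

Clearly $G\subseteq H$, and confirmed edges belong to $G$. Every graph between $G$ and $H$ gives the same answers as $G$ to all pools tested so far. Hence, with the same random choices, it leads to the same next stage or the same output.

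A *cherry* is a path with three vertices. We call a cover *anchored* if its vertices are the centers of pairwise disjoint cherries in the graph. Every cover needs a vertex from each of these cherries, and it needs two unless it takes the center. This shows:

**Lemma 2** *An anchored cover is the unique minimum cover.* $\diamond$

For $W\subseteq V$, let $G_W$ consist of all pairs that meet $W$. If $3|W|\le n$, then $W$ is an anchored cover of $G_W$. We will also use that stage 1 of a competitive strategy with a finite exponent has only $O(\log^a n)$ pools in expectation, since the graph might be empty.

Here is the idea of our main bounds. After stage 1 the searcher cannot rule out $\tau=w$, so she can afford only about $w^c$ pools in stage 2. The true graph has a cover of size slightly above $w^{c/2}$, and it has $w$ special vertices whose non-edges remain almost entirely untested after stage 2. An always correct third stage must allow for every way of turning these pairs into edges, and this costs about $w^3$ pools. Thus $w^3$ must be at most about $(w^{c/2})^c$, which means $c^2\ge6$.

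Fix a constant $\kappa$ with $1<\kappa<2$. Let $w\to\infty$, and put $K=\lceil w^\kappa\rceil$ and $n=w^3$. We define a random graph $G^*$ as follows.

1. Choose a uniformly random set $X$ of $w$ vertices.
2. Place $K$ disjoint cherries uniformly at random in $V\setminus X$, and let $A$ be the set of their centers.
3. Join every vertex of $X$ to every vertex of $A$.

Let $Y$ be the set of the remaining $(1-o(1))n$ vertices, which are isolated. The cover $A$ is anchored, so $\tau(G^*)=K$, whereas $\tau(G_X)=w$. Concealing a sparse graph behind a few vertices of high degree is a standard device; see, e.g., [10].

**Lemma 3** *Any fixed pool gets different answers in $G^*$ and $G_X$ with probability at most $3K/w^2+w/K$, for large $w$.*

**Proof.** Let the pool $Q$ have $\rho n$ vertices. If $Q$ meets both $X$ and $A$, then both answers are positive. If $Q$ avoids $X$ and contains no cherry edge, then both are negative. Two events remain.

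The pool avoids $X$ with probability at most $e^{-\rho w}$. Given $X$, each of the $2K$ cherry edges lies in $Q$ with probability at most $2\rho^2$. Hence $Q$ avoids $X$ and contains a cherry edge with probability at most $4K\rho^2e^{-\rho w}\le 3K/w^2$.

The pool avoids $A$ with probability at most $e^{-\rho K}$. Given $A$, it meets $X$ with probability at most $2w\rho$. The product is at most $w/K$. $\diamond$

In particular, a stage with polylogarithmically many pools cannot distinguish $\tau=w$ from $\tau=K$. Next we follow the searcher through a second stage.

**Lemma 4** *Run a competitive EQ strategy with exponent $c<2\kappa$ on $G^*$. With probability $1-o(1)$, only a fraction $o(1)$ of the pairs between $X$ and $Y$ is excluded after two stages.*

**Proof.** Choose $\gamma$ with $c<\gamma<2\kappa$, and put
$$T=w^\gamma,\qquad \sigma=\frac{10\,n\ln w}{K},\qquad \epsilon=\frac{\sigma\sqrt T}{n}=o(1).$$
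Call a pool *small* if it has at most $\sigma$ vertices. We also run the strategy on $G_X$, with the same random choices. Let $P$ be the family of pools in the first two stages of that run. We claim that each of the following events has probability $1-o(1)$.

(a) Stage 1 has at most $\sqrt w$ pools, and its answers in $G^*$ and $G_X$ agree.

(b) We have $|P|\le T$.

(c) Every pool in $P$ that is not small meets $A$.

(d) For all but $o(w)$ vertices $x\in X$, the small pools of $P$ containing $x$ have total size at most $\epsilon n$.

Stage 1 is independent of the graph and has $O(\log^a n)$ pools in expectation. So (a) follows from Markov's inequality and Lemma 3. Markov's inequality also gives (b), as $\tau(G_X)=w$.

For (c), fix $X$ and the random choices so that (b) holds. This fixes $P$, while $A$ is still a uniformly random $K$-subset of $V\setminus X$. A pool that is not small has at least $\sigma/2$ vertices outside $X$. It avoids $A$ with probability at most $e^{-K\sigma/(2n)}=w^{-5}$, and there are at most $T\le w^4$ pools.

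For (d), fix random choices for which stage 1 has at most $\sqrt w$ pools. Consider any answer vector for stage 1 that leads to at most $T$ pools in the first two stages. Call a vertex *exposed* if the small pools among these that contain it have total size above $\epsilon n$. The sum of these totals over all vertices is at most $T\sigma^2=\epsilon^2n^2$, so at most $\epsilon n$ vertices are exposed. By Hoeffding's inequality for sampling without replacement, a uniformly random $X$ contains more than $\epsilon w+w^{7/8}$ exposed vertices with probability at most $\exp(-2w^{3/4})$. A union bound over the at most $2^{\sqrt w}$ answer vectors, together with (a) and (b), gives (d).

Assume now that all four events occur. By (a), the first two stages on $G^*$ use the family $P$ as well. By (c), every pool of $P$ that meets $X$ and is negative in $G^*$ is small. By (d), almost every $x\in X$ therefore belongs to at most $\epsilon n$ excluded pairs. $\diamond$

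**Theorem 5** *No competitive 2-stage EQ-PC strategy has an exponent smaller than 4.*

**Proof.** Given $c<4$, choose $\kappa$ with $\max(1,c/2)<\kappa<2$. Take a uniformly random pair $xv$ with $x\in X$ and $v\in Y$, and run the strategy on $G^*$ and $G^*+xv$ with the same random choices. By Lemma 4, the outputs agree with probability $1-o(1)$. However, the first output must be $A$ with probability at least $2/3$. The second can be $A$ with probability at most $1/3$, since $A$ does not cover $xv$. $\diamond$

Now we turn to the cost of an always correct last stage. A family of pools is *$d$-disjunct* on a set $S$ if, for every $v\in S$ and every $Z\subseteq S\setminus\{v\}$ with $|Z|\le d$, some pool contains $v$ and avoids $Z$. We need a weak form of a classical bound due to Bassalygo (see [9]), and we include the proof.

**Lemma 6** *If $d\ge2$ and $|S|\ge d^2$, then every $d$-disjunct family on $S$ has at least $d^2/2$ pools.*

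**Proof.** Restrict the pools to $S$, and assume that there are fewer. Then we find distinct elements $v_1,\dots,v_d$, none of which forms a pool by itself. More than $d-i+1$ pools contain $v_i$ and avoid $v_1,\dots,v_{i-1}$. Otherwise these earlier elements, together with one element other than $v_i$ from each such pool, would violate disjunctness. The pools counted for different $i$ are distinct, and summation gives more than $d^2/2$ pools. $\diamond$

**Lemma 7** *There is a constant $\delta>0$ such that the following holds for all large $w$. Let $G\subseteq H$ be graphs, where $G$ has an anchored cover $A$. Let $X$ and $Y$ be disjoint sets outside the anchoring cherries, with $|X|=w$ and $|Y|\ge w^2$, and let $H$ contain at least half of the pairs between them.*

*Then, for any family of $t\le\delta w^3/\ln w$ pools, there are graphs $G\subseteq G'\subset G''\subseteq H$ that give the same answers to these pools, such that $G'$ has an anchored cover of size at most $|A|+w$ which does not cover $G''$.*

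**Proof.** Start from the bipartite part of $H$ between $X$ and $Y$. Repeatedly delete vertices of $X$ with degree below $|Y|/4$ and vertices of $Y$ with degree below $w/4$. This removes fewer than $w|Y|/2$ edges, so a nonempty graph $F$ remains. Let $X'$ and $Y'$ be its sides, and note that $|X'|\ge w/4$.

A vertex $x\in X'$ is *active* in a pool if the pool contains an edge of $F$ at $x$. A pool is *crowded* if it has at least $L=80\ln w$ active vertices. Let $d=\lfloor w/16\rfloor$. If we draw $d$ independent uniform vertices from $X'$, we miss all active vertices of a given crowded pool with probability at most $e^{-dL/w}\le w^{-4}$. Hence some set $B\subseteq X'$ with $|B|\le d$ contains an active vertex of every crowded pool.

Since $|X'\setminus B|\ge w/8$, some $x\in X'\setminus B$ is active in at most $8Lt/w\le640\,\delta w^2$ uncrowded pools. For small enough $\delta$ this is less than $d^2/2$. The neighborhood $S$ of $x$ in $F$ has at least $w^2/4\ge d^2$ vertices. By Lemma 6 there are $v\in S$ and $Z\subseteq S\setminus\{v\}$ with $|Z|\le d$, such that each of these pools that contains $v$ also meets $Z$.

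Obtain $G'$ from $G$ by adding all edges of $F$ that meet $B\cup Z$, and let $G''=G'+xv$. The set $C=A\cup B\cup Z$ covers $G'$, but it does not cover $xv$. Every vertex of $B\cup Z$ has at least $w/4-d\ge2d$ neighbors in $F$ outside $B\cup Z$. Thus we can greedily choose two private leaves in $X'\setminus B$ for each vertex of $Z$, and two private leaves in $Y'\setminus Z$ for each vertex of $B$. So $C$ is anchored.

Only a pool containing both $x$ and $v$ could distinguish $G'$ from $G''$, and $x$ is active in such a pool. If the pool is crowded, it contains an edge of $F$ at a vertex of $B$. If not, it contains an edge $xz$ with $z\in Z$. In both cases it is already positive in $G'$. $\diamond$

By Lemma 2, the graphs $G'$ and $G''$ have no common minimum cover. Hence, if the hidden graph and the auxiliary graph satisfy the assumptions of Lemma 7 before the last stage of an always correct strategy, that stage must have more than $\delta w^3/\ln w$ pools. We arrive at our main lower bound.

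**Theorem 8** *No competitive 3-stage EQ-C strategy has an exponent smaller than $\sqrt6$.*

**Proof.** Assume that the exponent is $c<\sqrt6$. We may increase it so that $2<c<\sqrt6$. Since $c^2/2<3$, we can choose $\kappa$ with $c/2<\kappa<2$ and $\kappa c<3$. Run the strategy on $G^*$. By Lemma 4, the assumptions of Lemma 7 hold after two stages with probability $1-o(1)$. So the expected number of pools is $\Omega(w^3/\log w)$. But $\tau(G^*)=K$ permits only $O(w^{\kappa c}\log^a w)$ pools. $\diamond$

The same lemma settles two further entries of the table.

**Theorem 9** *(i) No competitive 2-stage EQ-C strategy has a finite exponent.*

*(ii) For large $k$ and $n\ge k^2+k$, every always correct 1-stage strategy for the bounded problem uses $\Omega(k^3/\log k)$ pools.*

**Proof.** (i) Assume exponent $c$, where we may take $c\ge2$. Run the strategy on $G_W$, for a uniformly random set $W$ of $r=\lceil n^{1/(c+1)}\rceil$ vertices. A pool with at least $(n/r)\ln n$ vertices avoids $W$ with probability at most $1/n$. So, with probability $1-o(1)$, stage 1 has at most $r$ pools and all negative ones are smaller than this. Then at most $(n\ln n)^2/r=o(n^2)$ pairs are excluded.

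Fix cherries that anchor $W$. By averaging over the other vertices we find sets $X,Y$ as in Lemma 7, with $w=\lfloor\sqrt n/2\rfloor$ and $|Y|=w^2$. Stage 2 therefore needs $\Omega(n^{3/2}/\log n)$ pools, whereas $r^c\log^a n=O(n)$.

(ii) Apply Lemma 7 with $G$ empty, $H$ complete, and $w=k$. The anchored cover of $G'$ belongs to the correct list for $G'$ but not to that for $G''$. $\diamond$

Finally we record two bounds that hold for any number of stages. A bound like the second one appears in [3].

**Proposition 10** *(i) For $2\le k\le n/2$, every PC strategy for the bounded problem uses $\Omega(k^2\log(n/k))$ pools in expectation on some graph.*

*(ii) No competitive EQ-PC strategy has an exponent smaller than 2.*

**Proof.** In each case let $t$ be ten times the largest expected number of pools on the graphs considered. On each of them, the strategy succeeds within $t$ pools with probability above $1/2$.

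(i) Fix a set $B$ of $b=\lfloor k/2\rfloor$ vertices, and give them pairwise distinct neighborhoods of size $b$ in $V\setminus B$. For $x\in B$, the set $(B\setminus\{x\})\cup N(x)$ is the only minimal cover that meets $B$ exactly in $B\setminus\{x\}$, and its size is at most $k$. So the correct list determines the graph. There are at least $\big(\binom{n-b}{b}-b\big)^b\ge(n/k)^{b^2}$ such graphs. With fixed random choices, at most $2^t$ outputs can be reached within $t$ pools. Hence $t\ge b^2\log(n/k)-1$.

(ii) Take a fixed clique on $k+2$ vertices and delete a random edge $e$. The other $k$ clique vertices form the unique minimum cover. A pool distinguishes this graph from the full clique only if it meets the clique exactly in $e$. With fixed random choices, the strategy can therefore succeed within $t$ pools for at most $t+1$ choices of $e$. Hence $t=\Omega(k^2)$. $\diamond$

## 4 Learning All Small Vertex Covers in One or Two Stages

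A *random pool of density $p$* contains every vertex independently with probability $p$. Let $\varphi(w)$ be the probability that a random pool of density $1/w$ is negative. This function is nondecreasing. We call $w\ge2$ *admissible* if $\varphi(w)\ge1/4$. The next two lemmas adapt the random pool analysis of [1, 2].

**Lemma 11** *We have $\varphi(w)\ge1-\tau/w$. If $w$ is admissible, then $\tau<3w^2$, and fewer than $6w$ vertices have degree at least $6w$.*

**Proof.** A pool that avoids a minimum cover is negative, which gives the first claim. If a maximum matching has $\nu$ edges, then $\varphi(w)\le e^{-\nu/w^2}$. For admissible $w$ we get $\tau\le2\nu\le2w^2\ln4<3w^2$.

Assume that at least $6w$ vertices have degree at least $6w$, and take two independent random pools of density $1/(2w)$. The first contains such a vertex with probability at least $1-e^{-3}$. The second then contains one of its neighbors with probability at least $1-e^{-3}$. Their union has density at most $1/w$ and is positive with probability above $3/4$, so $w$ is not admissible. $\diamond$

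Let $D(m)$ be the design with $t=\lceil\beta m^2\ln n\rceil$ independent random pools of density $1/m$, where $\beta$ is a large enough constant. In connection with $D(m)$, a vertex is *heavy* if its degree in $G$ is at least $6m$, and *light* otherwise. From now on, "with high probability" means probability $1-O(n^{-5})$.

**Lemma 12** *If $m$ is admissible and $D(m)$ is tested, then with high probability every open edge has a heavy end.*

**Proof.** Fix light vertices $u,v$. Let $S$ consist of their neighbors and all heavy vertices, with $u,v$ themselves removed. By Lemma 11 we have $|S|\le18m$. A random pool contains $u$ and $v$, avoids $S$, and has no edge among its other vertices with probability at least
$$m^{-2}(1-1/m)^{18m}\varphi(m)=\Omega(m^{-2}).$$
So with high probability every light pair has such a pool.

If $uv$ is a non-edge, its pool is negative. Hence all non-edges between light vertices are excluded. If $uv$ is an edge, its pool contains only light vertices and no other edge of $G$. It therefore contains no other edge of $H$, and $uv$ is confirmed. $\diamond$

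The following strategy has essentially the same random pools and the same decoder as that of [6]. It uses fewer pools by a factor of order $k$, and it adds a check of the result.

**Theorem 13** *The bounded problem has a 1-stage GQ-PCV strategy that uses $O(k^2\log n)$ pools and succeeds with high probability.*

**Proof.** Test $D(m)$ with $m=5k$. Every cover meets all positive pools, which yields two certificates.

First, suppose that the number of positive pools exceeds $k$ times the largest number of pools containing a single vertex. Then $\tau>k$, and we output the empty list.

Otherwise, call a vertex $x$ *forced* if the number of positive pools containing $x$ exceeds $k$ times the largest number of pools that $x$ shares with a single other vertex. Every cover of size at most $k$ contains all forced vertices. If every open edge has a forced end, then every such cover of $G$ also covers $H$. Since $G\subseteq H$, the two graphs then have the same minimal covers of size at most $k$, and we output those of $H$. In the remaining case we declare failure.

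It remains to bound the failure probability. By Chernoff bounds, with high probability every vertex lies in at most $2t/m$ pools and every pair in at most $2t/m^2$ pools. If $m$ is not admissible, then with high probability at least $t/2>2kt/m$ pools are positive, and the first certificate applies.

Now let $m$ be admissible. A random pool contains a given heavy vertex together with a neighbor with probability at least $(1-e^{-6})/m$. So with high probability every heavy vertex lies in at least $t/(2m)>2kt/m^2$ positive pools and is forced. By Lemma 12 the second certificate applies. $\diamond$

A second stage removes both failure and randomness. We combine a design in the spirit of two-stage group testing [7] with the high-degree rule of Buss [4].

**Theorem 14** *The bounded problem has a deterministic 2-stage strategy that uses $O(k^2\log n)$ pools. After its first stage, every cover of $G$ of size at most $k$ leaves fewer than $k$ edges of $H$ uncovered.*

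**Proof.** Let $C$ be a set of at most $k$ vertices, and let $F$ be a set of $k$ pairs outside $C$. Take a random pool of density $p=1/(2k)$. It avoids $C$ with probability at least $1/2$. Independently, it contains a pair from $F$ with probability at least $kp^2-\binom k2p^3=\Omega(1/k)$. There are at most $n^{4k}$ choices of $C$ and $F$. By a union bound, some fixed family of $O(k^2\log n)$ pools has such a pool for every choice.

We test this family in stage 1. If $C$ covers $G$, then all pools avoiding $C$ are negative, and this proves the second assertion.

Let $B$ be the set of vertices with degree at least $2k$ in $H$. Every cover of $G$ of size at most $k$ contains $B$, as it would otherwise leave $k$ edges of $H$ uncovered. If such a cover exists, then $H-B$ has fewer than $2k^2+k$ edges. So we output the empty list if $H-B$ has at least this many edges.

Otherwise stage 2 tests the edges of $H-B$ individually, which reveals $G-B$. The covers of size at most $k$ are exactly the sets of size at most $k$ that contain $B$ and cover $G-B$. $\diamond$

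## 5 Randomized Competitive Strategies in Two, Three or Four Stages

All strategies in this section share their first stage. It includes the pool $V$, and we stop if this pool is negative. So we may assume $\tau\ge1$.

**Lemma 15** *One stage with $O(\log^2n)$ pools yields an integer $w$ with $2\le w<8n$, such that with high probability $w$ is admissible and $w<8\tau$.*

**Proof.** For $i=1,\dots,\lceil\log(4n)\rceil$, test $O(\log n)$ random pools of density $2^{-i}$. Let $w$ be the smallest $2^i$ for which at least half of the pools are negative, or the largest $2^i$ if there is none. With high probability, every observed fraction differs from $\varphi(2^i)$ by less than $1/4$. In that case the first power of two that is at least $4\tau$ passes the test by Lemma 11, and every value that passes is admissible. $\diamond$

No strategy below ever uses more than $O(n^4\log n)$ pools. Hence events of probability $O(n^{-5})$ do not affect our bounds on expectations.

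**Theorem 16** *The competitive problem has the following strategies, where pool numbers are expected values:*

*(i) a 2-stage PCV strategy with $O(\tau^4\log n+\log^2n)$ pools;*

*(ii) a 3-stage PCV strategy with $O(\tau^2\log n+\log^2n)$ pools;*

*(iii) a 4-stage C strategy with $O(\tau^2\log n+\log^2n)$ pools.*

**Proof.** Whenever we obtain a nonempty list for the bounded problem, its smallest members are the minimum covers. In (i) and (ii) we declare failure if we do not obtain one.

For (i), apply Theorem 13 in stage 2 with $k=3w^2$. By Lemmas 11 and 15, with high probability $\tau\le k=O(\tau^2)$.

For (ii) and (iii), test $D(w)$ in stage 2 and put $k=\tau(H)$. We always have $k\ge\tau$. By Lemmas 11 and 12, with high probability a minimum cover of $G$ together with fewer than $6w$ heavy vertices covers $H$, so that $k=O(\tau)$. Finish with Theorem 13 or Theorem 14, respectively. $\diamond$

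It remains to match Theorem 8. After stage 2, the unknown part of the graph is confined to the edges at $O(w)$ vertices. We could learn up to $\tau$ neighbors of each of them in stage 3, but with disjunct families this would take about $w\tau^2$ pools, which is too many. The next lemma shows that only $O(w)$ neighbors outside a small known set matter. The extremal choice in its proof is of the kind used in expansion arguments for kernelization; see [11].

**Lemma 17** *Every graph $G_0$ has a vertex cover $U$ with $|U|\le3\tau(G_0)$ such that, for every $j\ge0$, every cover of size at most $\tau(G_0)+j$ has at most $2j$ vertices outside $U$.*

**Proof.** Fix a minimum cover $C_0$. For $S\subseteq C_0$, let $\Gamma(S)$ be the set of neighbors of $S$ outside $C_0$. Choose $M\subseteq C_0$ that maximizes $2|M|-|\Gamma(M)|$, and put $U=C_0\cup\Gamma(M)$. Comparison with the empty set gives $|\Gamma(M)|\le2|M|$, so $|U|\le3|C_0|$.

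Let $C$ be any cover, and put $S=C_0\setminus C$ and $r=|C\setminus U|$. The set $S$ is independent, and $\Gamma(S)\subseteq C$. Comparison of $M$ with $M\cup S$ gives
$$2|S\setminus M|\le|\Gamma(S)\setminus\Gamma(M)|\le r.$$
Since $S\cap M$ is independent, replacing it in $C_0$ by $\Gamma(S\cap M)$ produces another cover. Therefore $|\Gamma(S\cap M)|\ge|S\cap M|$. Finally, $C$ contains the disjoint sets $C_0\setminus S$, $\Gamma(S\cap M)$ and $C\setminus U$. Hence
$$|C|\ge|C_0|-|S|+|S\cap M|+r=|C_0|-|S\setminus M|+r\ge|C_0|+r/2.\qquad\diamond$$

We use the standard fact that $d$-disjunct families with $O(d^2\log n)$ pools exist on any set of at most $n$ elements [8]. In ordinary group testing, such a family either identifies the defectives or proves that there are more than $d$. Indeed, the elements lying in no negative pool include all defectives, and they are exactly the defectives if there are at most $d$ defectives.

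**Theorem 18** *The competitive problem has an always correct 3-stage strategy that uses $O(\tau^{\sqrt6}\log n+\log^2n)$ pools in expectation.*

**Proof.** Stage 1 finds $w$ as in Lemma 15. Stage 2 applies Theorem 13 with $k=\lceil w^{\sqrt6/2}\rceil$. If this returns a nonempty list, we output its smallest members and stop.

Otherwise, take a maximal matching among the open edges, and let $X$ be its vertex set. Every pair outside $X$ is excluded or confirmed, so $G_0=G-X$ is known with certainty. Choose $U$ for $G_0$ by Lemma 17. The set $I=V\setminus(X\cup U)$ is independent. For every $x\in X$, stage 3 tests

- all pairs $\{x,u\}$ with $u\in X\cup U$ and $u\ne x$;
- all pools $\{x\}\cup Q$, where $Q$ runs through a $2|X|$-disjunct family on $I$.

Tests of the second kind are ordinary group tests for the neighbors of $x$ in $I$. So we either learn all edges at $x$, or we learn that $x$ has more than $2|X|$ neighbors in $I$. Let $B\subseteq X$ be the set of vertices with the latter outcome. The graph $G-B$ is now completely known.

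Let $C$ be any minimum cover of $G$. Then $C\setminus X$ covers $G_0$, and its size is at most $\tau\le\tau(G_0)+|X|$. By Lemma 17, $C$ has at most $2|X|$ vertices in $I$, and so it must contain $B$. Thus the minimum covers of $G$ are exactly the unions of $B$ with minimum covers of $G-B$. This conclusion holds for all random choices.

We count the pools. With high probability, $w$ is admissible, $w<8\tau$, stage 2 does not declare failure, and every open edge has a heavy end. In this event stage 2 uses $O(\tau^{\sqrt6}\log n)$ pools. Heavy vertices have degree at least $30k\ge6w$, so there are fewer than $6w$ of them by Lemma 11, and $|X|<12w$. Stage 3 therefore uses $O(w\tau+w^3\log n)$ pools. It takes place only if $\tau>k\ge w^{\sqrt6/2}$, and then $w^3\le\tau^{\sqrt6}$. $\diamond$

## 6 Competitive Strategies with a Guaranteed Number of Pools

We first supply the remaining infinite entries of the table.

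**Proposition 19** *No competitive 1-stage EQ-PC strategy has a finite exponent. The same holds for competitive GQ-PC strategies with any constant number of stages.*

**Proof.** Assume exponent $c$. In the first case the expected number of pools is polylogarithmic in $n$ on every graph.

In the second case, suppose that $t$ pools have been tested so far. Keeping one edge of $G$ in each positive pool gives a graph with the same answers and with $\tau\le t$. So the next stage has $O((t+1)^c\log^a n)$ pools. After constantly many stages, the total is still polylogarithmic.

In both cases, counting outputs as in Proposition 10 shows that the strategy cannot find the unique minimum cover $W$ of $G_W$ for all sets $W$ of $\lfloor\sqrt n\rfloor$ vertices. $\diamond$

For the deterministic case, [6] suggests a strategy with $O(\log\tau)$ stages. The optimal worst-case number of stages is as follows.

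**Theorem 20** *Fix $c\ge2$, and consider deterministic competitive strategies with exponent $c$. The optimal worst-case number of stages on graphs with $n$ vertices is $(1+o(1))\log\log n/\log(c/2)$ if $c>2$, and $\Theta(\log n/\log\log n)$ if $c=2$.*

**Proof.** For the upper bound, put $k_1=1$ and $k_{i+1}=\lceil k_i^{c/2}\log n\rceil$. In stage $i$ we run the first stage of Theorem 14 with parameter $k_i$. If $\tau(H)<2k_i$, we finish in two more stages by Theorem 14 with parameter $2k_i$. Otherwise the second assertion of that theorem gives $\tau>k_i$, and we continue. The costs grow at least geometrically, so their sum is $O((\tau+1)^c\log^3n)$. We stop at the latest when $k_i\ge n$, which gives the stated numbers of stages.

For the lower bound, put $R_0=1$ and $R_i=R_{i-1}^{c/2}\log^bn$, where $b$ is a large enough constant. As long as $R_i\le\sqrt n$, an adversary maintains a graph $G_i$ with $\tau(G_i)<R_i$ that agrees with all answers of the first $i$ stages. Let $H_i$ be the auxiliary graph at that time. Initially $G_0$ is empty and $H_0$ is complete.

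Let stage $i$ have $t$ pools. Since $G_{i-1}$ could be the hidden graph, $t=O(R_{i-1}^c\log^a n)$. By the choice of $b$, the number $h=\lceil\sqrt t\log^2n\rceil$ is at most $R_i-R_{i-1}$. In particular $t\le n$.

Call a vertex *active* in a pool if the pool contains an edge of $H_{i-1}$ at this vertex. A sample of $h$ random vertices misses a given set of size at least $2(n/h)\ln n$ with probability at most $n^{-2}$. So some set $W$ of at most $h$ vertices contains an active vertex of every pool with this many active vertices. The adversary obtains $G_i$ from $G_{i-1}$ by adding all edges of $H_{i-1}$ that meet $W$, and she answers according to $G_i$. Earlier answers are preserved, and $\tau(G_i)<R_i$.

Every negative pool has fewer than $2(n/h)\ln n$ active vertices. Hence the stage excludes only $O(n^2/\log^2n)$ new pairs. The process lasts at most $\log n$ stages, so $H_i$ keeps at least $n^2/4$ edges, and $\tau(H_i)\ge n/4>\tau(G_i)$. Both graphs agree with all answers, so the searcher cannot stop. Finally,
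$$\log R_i=b\log\log n\cdot\sum_{j<i}(c/2)^j,$$
and the condition $R_i\le\sqrt n$ holds for the claimed number of stages. $\diamond$

## 7 Some Discussion

Our results fix the exponents but leave some logarithmic factors open. We do not know whether the additive $\log^2n$ term in Theorem 18 is necessary. The constants in the random designs have not been optimized, and the first stage of Theorem 14 is not explicit.

The exponent $\sqrt6$ balances two costs. Spending $w^c$ pools in stage 2 settles all graphs with $\tau$ up to about $w^{c/2}$, and an always correct last stage for the other graphs costs about $w^3$ pools. Lemma 7 and Lemma 17 are the two sides of the latter statement, and both rely on the structure of covers in graphs. It would be interesting to find the corresponding exponents for hitting sets in hidden hypergraphs of fixed rank.

## References

[1] H. Abasi, N.H. Bshouty, On learning graphs with edge-detecting queries, *30th Conf. on Algorithmic Learning Theory ALT 2019*, *PMLR* 98, 3–30.

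[2] D. Angluin, J. Chen, Learning a hidden graph using $O(\log n)$ queries per edge, *J. Computer and System Sciences* 74 (2008) 546–556.

[3] A. Bishnu, A. Ghosh, S. Kolay, G. Mishra, S. Saurabh, Almost optimal query algorithm for hitting set using a subset query, *J. Computer and System Sciences* 137 (2023); arXiv:1807.06272.

[4] J.F. Buss, J. Goldsmith, Nondeterminism within P, *SIAM J. Comp.* 22 (1993) 560–572.

[5] R. Chitnis, G. Cormode, H. Esfandiari, M. Hajiaghayi, A. McGregor, M. Monemizadeh, S. Vorotnikova, Kernelization via sampling with applications to finding matchings and related problems in dynamic graph streams, *27th Symposium on Discrete Algorithms SODA 2016*, 1326–1344.

[6] P. Damaschke, A. Sheikh Muhammad, Competitive group testing and learning hidden vertex covers with minimum adaptivity, *Discr. Math., Algorithms and Appl.* 2 (2010); doi:10.1142/S179383091000067X.

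[7] A. De Bonis, L. Gasieniec, U. Vaccaro, Optimal two-stage algorithms for group testing problems, *SIAM J. Comp.* 34 (2005) 1253–1270.

[8] D.Z. Du, F.K. Hwang, *Pooling Designs and Nonadaptive Group Testing*, World Scientific (2006).

[9] A.G. Dyachkov, V.V. Rykov, Bounds on the length of disjunctive codes, *Problems of Information Transmission* (Russian) 18 (1982) 7–13.

[10] M. Parnas, D. Ron, Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms, *Theor. Computer Science* 381 (2007) 183–196.

[11] S. Thomassé, A $4k^2$ kernel for feedback vertex set, *ACM Trans. Algorithms* 6 (2010), Article 32.
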